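\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Tight Worst-Case Bounds on Randomization with Regular Densities: A Fair Coin for One Sensor, an $M(M-1)$-Sided Die for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The amount of randomization needed in simple $M$-ary hypothesis testing under an arbitrary criterion is determined for regular models. In these models the hypotheses are not all identical, and each linear combination of the densities vanishes with probability zero or one, as happens for Gaussian mixtures. For one sensor with \emph{any} number of output levels, every rule is shown to perform exactly like a fair coin toss between two Bayes rules, whose ties are broken by further Bayes comparisons. No biased coin has this property. A lower bound then shows that the two-rule property does not extend to networks. For every $M$, a network of two conditionally independent sensors with Gaussian-mixture observations and $O(M^2)$ messages is constructed in which a generalized Neyman-Pearson optimum requires a shared random variable with $M(M-1)$ values. This holds even if the fusion rule is optimized and all nodes may also randomize privately. That many values always suffice.
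\end{abstract}

\section{Problem Statement}

Let an observation $Y$ have density $f_j$ under hypothesis $\calH_j$, where $j=0,\ldots,M-1$ and $M\ge2$. Densities are taken with respect to the average $\nu$ of the $M$ distributions. Thus $f=(f_0,\ldots,f_{M-1})^T$ is bounded and $\one^Tf=M$. ``Almost surely'' (a.s.) refers to $\nu$.

A sensor maps $Y$ to one of $D\ge2$ messages. Under a rule $\delta$, it sends $u\in\{0,\ldots,D-1\}$ with probability $\delta_u(y)$. The performance of the rule is the $D\times M$ matrix $q(\delta)$ with entries
\begin{equation}
q_{uj}=\int\delta_u f_j\,d\nu .
\end{equation}
If $D=M$ and the messages are decisions, the off-diagonal entries are the error probabilities. In distributed detection, $\delta$ is a quantizer and $D$ may be much larger than $M$. The design problem is
\begin{equation}\label{eq:opt}
\underset{\delta}{\text{minimize}}\ \ g(q(\delta))\quad\text{subject to}\ \ q(\delta)\in\mathsf{F},
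\end{equation}
with $g$ and $\mathsf F$ arbitrary. Any achievable matrix is the unique optimum of some such problem. Hence a class of rules suffices for all criteria exactly when it attains every achievable matrix.

Dulek, Ozturk and Gezici \cite{DOG} studied \eqref{eq:opt} for $D=M$. They showed that a mixture of $M(M-1)+1$ Bayes-type rules suffices, and that two suffice if ties have probability zero for all weights. They closed by suggesting an application to sensor networks. For $M\ge3$, however, their two-rule condition fails in every model, even if only nonzero weights are considered. If two decisions have zero weights and the others have positive weights, every observation is a tie. The boundary of the achievable set has flat faces, so the ends of a chord need not be extreme points. The two-classifier statement in \cite[Cor.~2]{Wang} also passes through arbitrary boundary points. What convexity does give is a Carath\'eodory bound \cite{DOG,Nar}, which grows with $M$ and $D$. For $M=2$, the extreme points are likelihood-ratio quantizers \cite{TsiLRQ}, and that bound is $2D-1$.

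We call a model \emph{regular} if the hypotheses are not all identical and
\begin{equation}\label{eq:reg}
\nu\{y: a^Tf(y)=0\}\in\{0,1\}\quad\text{for all }a\in\R^M .
\end{equation}
Real-analytic Lebesgue densities on a connected open set satisfy \eqref{eq:reg}. For $M=2$, regularity means that the likelihood ratio has no point masses in $[0,\infty]$.

This letter determines how far the two-rule conclusion extends in regular models. For one sensor it holds for all $M$ and $D$, with a fair coin and with no other coin (Theorem~1). For two sensors with shared randomness, the exact worst-case number is $M(M-1)$ (Theorem~2).

\section{Preliminaries}

The model is assumed regular throughout this section. Let $L\subset\R^M$ be the orthogonal complement of $\{a:a^Tf=0\text{ a.s.}\}$, and let $d=\dim L$. Then $f\in L$ a.s., and $a^Tf\ne0$ a.s.\ for each nonzero $a\in L$. Since the hypotheses are not all identical, $d\ge2$.

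\subsection{Bayes rules}

A \emph{weight array} $v$ consists of rows $v_u\in\R^M$, one for each message. It assigns the score $v_u^Tf(y)$ to message $u$. Given arrays $v^1,\ldots,v^k$, keep the messages with the least $v^1$-score, then those among them with the least $v^2$-score, and so on. If a.s.\ exactly one message survives, the rule that sends it is called a \emph{Bayes rule}.

For $D=M$, these are rules of the form used in \cite{DOG}, with ties resolved by comparisons of the same form. Some restriction on ties is needed to make the count meaningful. Without one, $v=0$ admits every deterministic rule, and one unstructured rule suffices by \cite{DWW}. For $M=2$, a Bayes rule is a likelihood-ratio quantizer: each message is sent on one interval, possibly empty, of likelihood ratios.

\subsection{The set of achievable matrices}

The set $\sfQ$ of all matrices $q(\delta)$ is convex and compact, because the rules form a convex weak-$*$ compact set.

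\emph{\textbf{Property 1:} The extreme points of $\sfQ$ are exactly the matrices of Bayes rules.}

\textbf{Proof:} We have $\langle v,q(\delta)\rangle=\int\sum_u\delta_u\,v_u^Tf\,d\nu$. By induction on $k$, a rule minimizes $(\langle v^1,q\rangle,\ldots,\langle v^k,q\rangle)$ lexicographically if and only if it a.s.\ sends a surviving message. So the matrix of a Bayes rule is a unique lexicographic minimizer, and is therefore extreme.

Conversely, an extreme point of a compact convex set of positive dimension lies in a proper exposed face and is extreme there. Iterating gives arrays for which it is the unique lexicographic minimizer. Appending the array $v_u=u\one$ leaves one survivor.\done

For $q\in\sfQ$, join distinct messages $u,u'$ by an edge if some rule with matrix $q$ has $\delta_u\delta_{u'}>0$ with positive probability. Let $\pi(q)$ be the partition of the messages into connected components, called blocks. Mixing rules preserves edges. Hence, for $q,q'\in\sfQ$ and $0<\lambda<1$,
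\begin{equation}\label{eq:refine}
\pi(q)\ \text{ refines }\ \pi(\lambda q+(1-\lambda)q').
\end{equation}
The \emph{rank} $\rho(\pi)$ of a partition is $D$ minus its number of blocks. Let $W_\pi$ be the space of $D\times M$ matrices whose rows lie in $L$ and sum to zero within each block. Then
\begin{equation}\label{eq:dim}
\dim W_\pi=d\,\rho(\pi).
\end{equation}

\emph{\textbf{Property 2:} Let $q\in\sfQ$. Both $q+tX$ and $q-tX$ lie in $\sfQ$ for some $t>0$ if and only if $X\in W_{\pi(q)}$. In particular, $q$ is extreme if and only if $\pi(q)$ has rank zero.}

\textbf{Proof:} By convexity, these two-sided directions $X$ form a linear space. For an edge $uu'$, choose a rule with matrix $q$ and a set $A$ with $\nu(A)>0$ on which $\delta_u$ and $\delta_{u'}$ are bounded away from zero. For bounded $h$ and small $|t|$, we may add $th$ to $\delta_u$ and subtract it from $\delta_{u'}$ on $A$. The two rows change by $\pm t\int_Ahf\,d\nu$. These integrals fill $L$, since an $a\in L$ orthogonal to all of them has $a^Tf=0$ a.s.\ on $A$ and so is zero. The directions obtained from all edges span $W_{\pi(q)}$.

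Conversely, let $\delta^\pm$ have matrices $q\pm tX$. Their average has matrix $q$, so its sum over each block is a.s.\ $0$ or $1$. This forces $\delta^+$ and $\delta^-$ to have the same block sums. Thus $X\in W_{\pi(q)}$.\done

\emph{\textbf{Property 3:} If $q^n\to q$ in $\sfQ$, then $\pi(q)$ refines $\pi(q^n)$ for all large $n$.}

\textbf{Proof:} See Appendix~\ref{app:cont}.

For partitions with prescribed cell masses, counterparts of Property~1 appear in \cite{Bourne,Whit}. In that setting, \cite[Thm.~3.9]{Bourne} also shows that the extreme points form a closed set, which is the first step of Appendix~\ref{app:cont}.

\section{Characterization of the Required Randomization}

The upper bound for one sensor rests on the following lemma.

\emph{\textbf{Lemma:} In a regular model, every point of $\sfQ$ is the midpoint of two extreme points of $\sfQ$, which may coincide.}

\textbf{Proof:} See Appendix~\ref{app:lemma}.

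The proof is a Borsuk-Ulam argument on the chords that have a given midpoint. It uses two features of $\sfQ$: the faces have only finitely many direction spaces, and their dimensions increase in steps of at least two. For $M=2$ there is no parameter to spare, since two quantizers have $2(D-1)$ thresholds and $\dim\sfQ=2(D-1)$.

\emph{\textbf{Theorem 1:} For every regular model and every $D\ge2$:\\
(i) Every achievable matrix, and hence any optimum of \eqref{eq:opt}, is attained by a fair coin toss between two Bayes rules.\\
(ii) There is an achievable matrix such that no mixture of Bayes rules attaining it gives probability greater than $1/2$ to one rule.}

\textbf{Proof:} Part (i) is the lemma combined with Property~1.

For (ii), let $q^\circ$ have all entries equal to $1/2$ in rows $0$ and $1$, and zeros elsewhere. It is the midpoint of the matrices of two constant rules, so it is achievable and not extreme. Suppose that $q^\circ=\lambda e+(1-\lambda)q$ with $e$ extreme, $q\in\sfQ$ and $\lambda>1/2$. Then $\lambda<1$ and $q\ne q^\circ$. The matrix $q$ uses only messages $0$ and $1$, and exchanging them shows that $2q^\circ-q\in\sfQ$. But
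\[
e=q^\circ+\tfrac{1-\lambda}{\lambda}\,(q^\circ-q)
\]
lies strictly between $q$ and $2q^\circ-q$, which is a contradiction.\done

We now turn to networks. Sensors with conditionally independent observations send their messages to a fusion center, which decides on a hypothesis. A \emph{design} consists of a rule for each sensor and a fusion rule. Each of these may be randomized, independently of the others. The error vector $p\in\R^{M(M-1)}$ lists the probabilities $p_{ij}$ of deciding $\calH_i$ under $\calH_j$, for $i\ne j$.

\emph{\textbf{Corollary:} Consider $n$ conditionally independent sensors with regular models and any fixed fusion rule. The error vector of every design is attained when each sensor tosses its own fair coin between two Bayes rules. If $M\ge3$ and $D=2$, there are a fusion rule and a criterion under which no sensor that mixes Bayes rules can give one of them probability greater than $1/2$.}

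\textbf{Proof:} The error vector depends on the sensor rules only through their matrices, so Theorem~1(i) gives the first claim. For the second, let the fusion center decide $\calH_0$ if all messages are $0$, $\calH_1$ if all are $1$, and $\calH_2$ otherwise. Require the first two decisions to have probability $2^{-n}$ each under every hypothesis. Then the product of $q_{0j}q_{1j}$ over the sensors is $4^{-n}$ for each $j$. Each factor is at most $1/4$, so the requirement holds exactly when every sensor has matrix $q^\circ$. The proof of Theorem~1(ii) now applies to each sensor.\done

Under \emph{shared randomization}, the design is selected by a random variable that is known to all nodes and independent of the observations. This convexifies the set of error vectors. For $M=2$, it is known to improve Neyman-Pearson performance in some models \cite{TsiDD}. Theorem~1 might suggest that a shared coin is enough for all $M$. The next result shows that it is not.

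\emph{\textbf{Theorem 2:} Let $M\ge2$ and $N=M(M-1)$.\\
(i) In any network, every error vector achievable with shared randomization is attained by mixing at most $N$ designs.\\
(ii) There are two conditionally independent sensors, each with a regular Gaussian-mixture model on $\R$ and $D=3N-4$ messages, and a vector $p^*$ achievable with shared randomization, such that no mixture of fewer than $N$ designs satisfies $p\le p^*$ entrywise.}

In particular, $N$ designs are needed to minimize $p_{01}$ subject to $p_{ij}\le p^*_{ij}$ for all other pairs $i\neq j$. The lower bound places no restriction on the form of the sensor rules or the fusion rule.

\textbf{Proof:} The error vectors of designs form a connected subset of $\R^N$, since all rules can be interpolated linearly. By the Fenchel-Bunt theorem \cite[Thm.~18]{Egg}, each point in the convex hull of such a set is a convex combination of at most $N$ of its points. This proves (i).

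For (ii), put $r=N-1$. We build a Bayesian problem whose optimal designs correspond to $r$ separate choices between an AND rule and an OR rule. All nodes have to agree on each choice.

\emph{Step 1: Independent directions.} Let $e_0,\ldots,e_{M-1}$ be the standard basis of $\R^M$. Consider the matrices $(e_\alpha-e_\beta)x^T$, where $\alpha\ne\beta$ and $x$ is a positive vector whose maximum is attained exactly at $\alpha$ and $\beta$.

Suppose that a matrix with rows $E_0,\ldots,E_{M-1}$ is orthogonal to all of them. For fixed $\alpha,\beta$, the admissible $x$ form a nonempty open subset of the hyperplane $x_\alpha=x_\beta$. Hence
\[
E_\alpha-E_\beta=\kappa_{\alpha\beta}(e_\alpha-e_\beta)
\]
for some scalar $\kappa_{\alpha\beta}$. Summing around triangles of indices shows that these scalars have a common value $\kappa$. So $E_\alpha-\kappa e_\alpha$ does not depend on $\alpha$, and the orthogonal complement has dimension at most $M+1$. Since $M^2-M-1=r$, we can choose linearly independent matrices of the stated kind,
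\begin{equation}\label{eq:G}
G_a=(e_{\alpha_a}-e_{\beta_a})(x^a)^T,\qquad a=1,\ldots,r.
\end{equation}

\emph{Step 2: A finite model.} Each sensor observes a letter $(s,b)$ with \emph{position} $s\in\{1,\ldots,2r-1\}$.
\begin{itemize}
\item At an odd position $s=2a-1$ there are three letters, $b\in\{-1,0,1\}$. Set $z^s=x^a$. Set $h_j(s,b)=2^b$ for $j=\alpha_a$, and $h_j(s,b)=1$ for all other $j$.
\item At an even position there is one letter, $b=0$. Set $z^s=\one+e_1$ and $h_j(s,0)=1$. Even positions occur only if $M\ge3$.
\end{itemize}
Under $\calH_j$, the probability of $(s,b)$ is proportional to $z^s_jT^{sj}h_j(s,b)$ at the first sensor and to $T^{-sj}h_j(s,b)$ at the second. Here $T$ is a large constant. For some normalizing constant $c_j>0$, the pair of letters $(s,b),(s',b')$ therefore has probability $\ell_j/c_j$, where
\begin{equation}
\ell_j=z^s_j\,T^{(s-s')j}\,h_j(s,b)\,h_j(s',b').
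\end{equation}
For large $T$, the set of indices $j$ that maximize $\ell_j$ is
\begin{equation}\label{eq:table}
\begin{cases}
\{M-1\}, & s>s',\\
\{0\}, & s<s',\\
\{1\}, & s=s'\text{ even},\\
\{\alpha_a\}, & s=s'=2a-1,\ b+b'>0,\\
\{\beta_a\}, & s=s'=2a-1,\ b+b'<0,\\
\{\alpha_a,\beta_a\}, & s=s'=2a-1,\ b+b'=0.
\end{cases}
\end{equation}
Call a design \emph{exact} if, for every pair of letters, its decision lies in \eqref{eq:table} with probability one. Write $p_{jj}=1-\sum_{i\ne j}p_{ij}$. Every design satisfies
\begin{equation}\label{eq:map}
\sum_jc_jp_{jj}\le\sum_{\text{pairs}}\max_j\ell_j,
\end{equation}
with equality if and only if it is exact.

\emph{Step 3: The exact designs.} Say that two letters of one sensor \emph{conflict} if their sets \eqref{eq:table} are disjoint against some letter of the other sensor. In an exact design, conflicting letters cannot both produce the same message with positive probability.

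Letters at different positions always conflict. If some position lies strictly between them, a letter at that position gives the decisions $0$ and $M-1$. If the positions are adjacent, the letter at the even one gives decision $1$ in one case and $0$ or $M-1$ in the other. Also, $(s,1)$ and $(s,-1)$ conflict against $(s,0)$.

The letters with $b=\pm1$ and the letters at even positions are thus $3r-1=D$ pairwise conflicting letters. Each must use exactly one message, and together they use all the messages. At $s=2a-1$, denote the messages of $(s,1)$ and $(s,-1)$ by $+$ and $-$. The letter $(s,0)$ can use only these two.

Suppose that $(s,0)$ can produce $+$ at the first sensor and $-$ at the second. The message pair $(+,-)$ then arises from $(b,b')=(1,0)$, which requires decision $\alpha_a$. It also arises from $(0,-1)$, which requires $\beta_a$. This is impossible, and so is the case with the sensors exchanged. Two options remain, and \eqref{eq:table} determines the fusion rule in each.
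\begin{itemize}
\item AND: Both sensors always send $+$ for $(s,0)$. The decision is $\alpha_a$ for $(+,+)$ and $\beta_a$ for the other three pairs.
\item OR: Both sensors always send $-$ for $(s,0)$. The decision is $\beta_a$ for $(-,-)$ and $\alpha_a$ for the other three pairs.
\end{itemize}
Both options agree with \eqref{eq:table}. For all other message pairs, the decision is determined by the positions alone. So, up to the naming of messages, there are precisely $2^r$ exact designs.

Switching from AND to OR at position $2a-1$ changes the decision from $\beta_a$ to $\alpha_a$ at $(b,b')=(1,-1)$ and $(-1,1)$. It changes the decision from $\alpha_a$ to $\beta_a$ at $(0,0)$, and changes nothing else. All three pairs have $\ell=x^a$, so the matrix $(c_jp_{ij})$ increases by $G_a$. By Step~1, the error vectors of the exact designs are the vertices of an $r$-dimensional parallelepiped.

Choose $p^\circ$ in this parallelepiped but outside the convex hull of every set of $r$ vertices. This is possible because these finitely many hulls have dimension at most $r-1$. Suppose that a mixture of designs satisfies $p\le p^\circ$. Since $p^\circ$ attains equality in \eqref{eq:map} and all $c_j$ are positive, we get $p=p^\circ$, and every design with positive weight is exact. The mixture therefore contains at least $r+1=N$ designs.

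\emph{Step 4: Regular densities.} In the finite model, the error vectors of mixtures of at most $r$ designs form a compact set. Hence the set $\mathsf U$ of vectors that are entrywise at least one of them is closed. By Step~3, $p^\circ\notin\mathsf U$.

Number the letters by distinct integers, and let each sensor observe its integer in independent $\mathcal N(0,\sigma^2)$ noise. The new densities are real-analytic. They are not all identical, because the weights of the letters $(1,1)$ and $(1,-1)$ have ratio $4$ under $\calH_{\alpha_1}$ and ratio $1$ under $\calH_{\beta_1}$. Both models are therefore regular.

Any design for the new model can be simulated in the finite model, with each sensor adding the noise privately. So every mixture of at most $r$ designs still has its error vector in $\mathsf U$. On the other hand, the sensors can round to the nearest letter and apply the mixture that attains $p^\circ$. The resulting error vector $p^*$ tends to $p^\circ$ as $\sigma\to0$. For small $\sigma$ we have $p^*\notin\mathsf U$, which proves (ii).\done

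\section{Numerical Examples}

The first example illustrates Theorem~1 with $M=2$ and $D=3$. Let $Y\in[0,1]$ have Lebesgue density $1$ under $\calH_0$ and $2y$ under $\calH_1$. Pass the output of the uniform three-level quantizer through a channel that, with some probability, replaces it by a uniform message. The message distributions become
\[
(\tfrac13,\tfrac13,\tfrac13)\ \text{ under }\calH_0,\qquad
(z,\tfrac13,\tfrac23-z)\ \text{ under }\calH_1,
\]
with $1/9\le z\le1/3$.

For $z\le2/9$, put $c=\sqrt{z-1/9}$. The same distributions result from a fair coin toss between two quantizers with message order $0,1,2$. Their thresholds are $(\frac13-c,\frac23-c)$ and $(\frac13+c,\frac23+c)$.

For $z\ge2/9$, put $a=\frac12-\sqrt{z-7/36}$. Now use the order $0,2,1$ with thresholds $(a,\frac23)$, and the order $1,0,2$ with thresholds $(\frac13,1-a)$. For instance, the probability of message $0$ under $\calH_1$ is $\frac12[a^2+(1-a)^2-\frac19]=z$.

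The second example is the finite model of Theorem~2. For $M=2$, the letters $-1,0,1$ have probabilities $(\frac13,\frac13,\frac13)$ under $\calH_0$ and $(\frac17,\frac27,\frac47)$ under $\calH_1$. The AND and OR designs give
\[
(p_{10},p_{01})=(\tfrac49,\tfrac{13}{49})\quad\text{and}\quad(\tfrac59,\tfrac{9}{49}).
\]
These are the only error vectors of designs at which $36p_{10}+49p_{01}$ takes its minimum value $29$. Their midpoint therefore requires a shared coin.

For $M=3$, the five vectors in \eqref{eq:G} can be taken as $(2,2,1)$, $(3,3,1)$, $(2,1,2)$, $(3,1,3)$ and $(1,2,2)$. Each sensor has $14$ messages, and the network needs six designs. After the noise is added, two Bayes rules reproduce every matrix of either sensor taken alone.

\section{Concluding Remarks}

In regular models, the bound $M(M-1)+1$ of \cite{DOG} can be lowered to two for any number of output levels. The mixing probability can be fixed at $1/2$ in advance, and at no other value. With a second sensor and shared randomness, regularity no longer reduces the worst case, and the general bound of $M(M-1)$ designs is attained.

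The proof of the lemma gives no efficient method for finding the two rules. The network in Theorem~2 uses $O(M^2)$ messages and small noise, and the loss from using fewer designs has not been quantified.

\appendices

\section{Proof of Property 3}\label{app:cont}

\emph{The extreme points form a closed set.} Let $q$ be a limit of extreme points. By Straszewicz's theorem \cite[Thm.~18.6]{Rock}, every extreme point is a limit of exposed points, and hence so is $q$. The rows of an exposing array can be projected onto $L$ and then perturbed within $L$ to be distinct. By compactness, a small perturbation moves the minimizer only slightly. Thus $q=\lim q(\delta^n)$, where $\delta^n$ is the Bayes rule of a single array $v^n$ with distinct rows in $L$.

For each set $S$ of at least two messages, shift the subarray $(v^n_u)_{u\in S}$ so that its rows sum to zero, and scale it to unit norm. This preserves the order of the scores within $S$. Along a subsequence, each normalized subarray converges to a limit $v^S$, whose rows lie in $L$ and are not all equal.

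Start with the set $S$ of all messages and split it into classes of equal rows of $v^S$. Split each class in the same way, using its own limit array, until only singletons remain. The classes at a given depth are disjoint. Their arrays can therefore be assembled into one array, with zero rows for singletons.

For almost every $y$, distinct rows of each $v^S$ have distinct scores, so exactly one class survives at each depth. The assembled arrays thus define a Bayes rule $\delta$. A message eliminated within $S$ has a strictly larger $v^S$-score than the final survivor, and the same holds for its $v^n$-score when $n$ is large. Hence $\delta^n\to\delta$ a.s. By dominated convergence $q=q(\delta)$, which is extreme by Property~1.

\emph{Merging blocks gives an extreme point.} Let $\pi(q)=\pi$, and obtain $\bar q$ by summing the rows of $q$ within each block. We claim that $\bar q$ is extreme in the achievable set for a sensor with one message per block.

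Suppose that $\bar q\pm\bar X$ are achievable. Sending a fixed representative of each block lifts them to matrices $q^\pm\in\sfQ$. Put $X=(q^+-q^-)/2$ and $Z=(q^++q^-)/2-q$. Then $Z\in W_\pi$ and
\[
\pm X=(q^\pm-q)-Z .
\]
The feasible directions at $q$ form a convex cone. It contains $q^\pm-q$, and it contains $-Z$ by Property~2. So it contains $\pm X$, and Property~2 gives $X\in W_\pi$. The block sums of $X$ therefore vanish, that is, $\bar X=0$.

\emph{Passing to the limit.} Let $q^n\to q$, and let $\pi$ be any partition that equals $\pi(q^n)$ infinitely often. Merge rows according to $\pi$ along that subsequence. By the two preceding steps, the merged version of $q$ is extreme. By Property~2, every rule with matrix $q$ then selects its block of $\pi$ deterministically, a.s. Hence $\pi(q)$ refines $\pi$. There are finitely many partitions, so the property follows.\done

\section{Proof of Lemma}\label{app:lemma}

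We use the cohomological approach to the Borsuk-Ulam theorem that goes back to Yang \cite{Yang}. Cohomology is \v{C}ech (equivalently, sheaf) cohomology with coefficients in $\mathbb Z_2$, and $H_c$ denotes compact supports. The following facts are standard for locally compact metrizable spaces. See \cite[Thm.~3.19]{Hatcher} for projective space and \cite[Chs.~II and IV]{Bredon} for the rest.
\begin{enumerate}
\item[(F1)] For $m\ge1$, the class $w\in H^1(\R P^m)$ of the double cover $S^m\to\R P^m$ satisfies $w^m\ne0$. It vanishes on any subset over which the cover is trivial.
\item[(F2)] Let $A$ be closed in a compact space $B$. If one class on $B$ vanishes on $A$ and another vanishes on $B\setminus A$, their cup product is zero.
\item[(F3)] For such a pair, the sequence $H_c^i(B\setminus A)\to H^i(B)\to H^i(A)$ is exact.
\item[(F4)] If every nonempty fiber of a continuous map $U\to V$ is homeomorphic to $\R^m$, then $H_c^i(U)=0$ for $i<m$.
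\end{enumerate}
Fact (F4) follows from the Leray spectral sequence with compact supports. The stalks of its coefficient sheaves are the groups $H_c^i$ of the fibers, and these vanish for $i<m$. Local triviality of the map is not required.

\emph{The sphere of chords.} Fix $q\in\sfQ$. Put $R=\rho(\pi(q))$ and $W=W_{\pi(q)}$. If $R=0$, then $q$ is itself extreme, so assume $R\ge1$. Define
\[
\sfC=\{X: q+X\in\sfQ,\ q-X\in\sfQ\}.
\]
By Property~2, $\sfC$ is a compact, convex, symmetric neighborhood of $0$ in $W$. By \eqref{eq:dim}, radial projection identifies its boundary $\Sigma$ in $W$ with $S^{dR-1}$, preserving antipodes. For $X\in\sfC$, let
\[
\pi^\pm(X)=\pi(q\pm X),\qquad \tau(X)=\rho(\pi^+(X))+\rho(\pi^-(X)).
\]
Replacing $X$ by $-X$ exchanges $\pi^+$ and $\pi^-$. By \eqref{eq:refine}, both partitions refine $\pi(q)$. By Property~2, both equal $\pi(q)$ if and only if $X$ is interior to $\sfC$ in $W$. Thus $\Sigma=\{X\in\sfC:\tau(X)\le2R-1\}$.

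We need a point with $\tau(X)=0$. Suppose that there is none, and set
\[
\Sigma_k=\{X\in\sfC:\tau(X)\le k\},\qquad 0\le k\le2R-1 .
\]
These sets are symmetric, with $\Sigma_0=\emptyset$ and $\Sigma_{2R-1}=\Sigma$. By Property~3, they are compact. A refinement of equal rank is the same partition, so Property~3 also shows that the pair $(\pi^+,\pi^-)$ is locally constant on $\Sigma_k\setminus\Sigma_{k-1}$.

Write $[A]$ for the quotient of a symmetric set $A$ by $X\mapsto-X$. We prove by induction that
\begin{equation}\label{eq:ind}
w^k\ \text{ vanishes on }\ [\Sigma_k],\qquad 0\le k\le2R-1 .
\end{equation}
This holds for $k=0$ because $\Sigma_0$ is empty. For $k\ge1$, define
\[
\Sigma'=\Sigma_{k-1}\cup\{X\in\Sigma_k:\pi^+(X)=\pi^-(X)\}.
\]
This set is symmetric, and it is compact by local constancy.

\emph{Equal partitions.} We first show that $w^{k-1}$ vanishes on $[\Sigma']$. For odd $k$ we have $\Sigma'=\Sigma_{k-1}$, so this is the induction hypothesis. For even $k$, the set $\Sigma'\setminus\Sigma_{k-1}$ is the disjoint union of the relatively open symmetric sets
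\[
U_\pi=\{X\in\sfC:\pi^+(X)=\pi^-(X)=\pi\},\quad \rho(\pi)=k/2<R,
\]
where $\pi$ refines $\pi(q)$.

Fix $X\in U_\pi$ and consider the slice $\sfC\cap(X+W_\pi)$. By Property~2, every point of $U_\pi$ in this slice, including $X$, is interior to the slice within $X+W_\pi$. Conversely, let $X'$ be another interior point. The segment from $X$ to $X'$ extends beyond both ends inside $\sfC$. Applying \eqref{eq:refine} in both directions gives $\pi^\pm(X')=\pi$.

The nonempty fibers of the projection $U_\pi\to W/W_\pi$ are therefore open convex sets of dimension $dk/2$. The fiber over $0$ is empty. Otherwise it would be the interior of $\sfC\cap W_\pi$ in $W_\pi$ and would contain $0$, whereas $\pi^\pm(0)=\pi(q)\ne\pi$.

So negation maps each nonempty fiber to a different one. The nonempty fibers of $[U_\pi]\to[W/W_\pi]$ are then also homeomorphic to $\R^{dk/2}$. Since $d\ge2$, we have $dk/2>k-1$, and (F4) gives
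\[
H_c^{k-1}\big([\Sigma']\setminus[\Sigma_{k-1}]\big)=0 .
\]
By (F3), restriction from $[\Sigma']$ to $[\Sigma_{k-1}]$ is injective in degree $k-1$. The induction hypothesis now shows that $w^{k-1}$ vanishes on $[\Sigma']$.

\emph{Unequal partitions.} Fix a total order on the partitions. On $\Sigma_k\setminus\Sigma'$, assign the value $+1$ where $\pi^+$ precedes $\pi^-$, and $-1$ otherwise. This function is odd and locally constant, so the double cover is trivial there. By (F1), $w$ vanishes on $[\Sigma_k]\setminus[\Sigma']$. By (F2), $w^{k-1}\cdot w$ vanishes on $[\Sigma_k]$. This proves \eqref{eq:ind}.

Taking $k=2R-1$ gives $w^{2R-1}=0$ on $[\Sigma]=\R P^{dR-1}$. This contradicts (F1), since $2R-1\le dR-1$. Hence $\tau(X)=0$ for some $X\in\sfC$, and $q+X$ and $q-X$ are extreme by Property~2.\done

\end{document}
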